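# Counting Equality Hypotheses for Markov Chains: Arithmetic Progressions and a Fermi–Dirac Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio tests and fusion penalties for an $m$-state Markov chain select a partition of the $m^2$ transitions into classes of equal probability. Since each row sums to one, not every partition can occur. We ask how many can, and what a typical one looks like. Almost no partition with $2\le K\le m$ classes is feasible, while almost every partition with $K\ge m+1$ classes is. For $2\le K\le(1-\varepsilon)m$, almost every feasible partition leaves exactly one free parameter. We count these partitions up to a factor $e^{o(m)}$, and up to a factor $1+o(1)$ when $K=O(\sqrt m)$. For a fraction $\prod_{j\ge1}(1-e^{-6mj/K^2})^2+o(1)$ of them, the row sums force the $K$ probabilities to form an arithmetic progression. When $K$ is proportional to $m$, the probabilities follow a Fermi–Dirac profile.

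## 1 Introduction

Declaring some transition probabilities equal is a simple way to reduce the number of parameters of a Markov chain. Such restrictions can be examined by the likelihood ratio test (LRT) of Anderson and Goodman [1] and Billingsley [2]. Zhou, Gao, Chen and Shi [3] described an equality hypothesis by its classes of equal transitions. They observed that there are too many hypotheses to test in turn, and proposed two penalized estimators, McLasso and McALasso, which choose the classes from the data.

Similar methods fuse regression coefficients [4, 5] or whole rows of a transition matrix [6]. In those settings, any partition of the objects being fused could be the true one. For individual transitions this fails, because some equalities combine with the row sums to force others.

The focus of this paper is the collection from which McLasso and McALasso choose. How many partitions into $K$ classes are the equality pattern of a transition matrix, and what does a typical one imply about the probabilities? We find that with few classes, knowing which transitions are equal almost always determines their values up to one parameter. The spacing of these values obeys explicit laws.

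Two lines of earlier work are related. Stanley [7] and Beck and Zaslavsky [8] counted integer arrays of fixed size with equal line sums. Here the size grows, and we count equality patterns. The problem also concerns the kernel of a random integer matrix, for which sharp singularity estimates are due to Tikhomirov [9], Jain, Sah and Sawhney [10], and Hu, Song and Wu [11]. Those estimates concern the existence of any nonzero kernel vector, on an exponential scale. We need a kernel vector with pairwise distinct coordinates. In our main range this event is superexponentially rare. We know of no earlier determination of its probability or of the shape of the vector.

Our tools come from inverse Littlewood–Offord theory [13]. We use the Fourier level sets of Halász [12], the dual sets of Nguyen and Vu [14], and counting over finite fields as in [15, 16]. The closest result is Nguyen's stability theorem [17], which shows that distinct integers whose random signed sum is almost maximally concentrated have, after scaling, an almost minimal sum of squares. Lemma 5 adapts his argument. For our count, sets far from the extremal one must also be included, since they dominate when $K$ is proportional to $m$. Their limit shape is computed in the manner of Vershik [18].

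Section 2 defines feasible hypotheses and relates them to the LRT. Section 3 states the results, of which Theorems 2 and 3 are the main ones. Section 4 gives numerical values, and the Appendix contains the proofs.

## 2 Equality Hypotheses of a Markov Chain

### 2.1 Feasible Hypotheses

Let $M=\{1,\dots,m\}$. A *hypothesis* $\mathcal C$ is a partition of $M\times M$ into $K\ge2$ nonempty classes. There are $S(m^2,K)$ hypotheses, where $S$ denotes the Stirling number of the second kind.

**Definition 1.** A hypothesis is *feasible* if there is a transition matrix $P=(p_{ij})$ with positive entries in which two entries are equal exactly when they lie in the same class. The number of feasible hypotheses with $K$ classes is $H(m,K)$.

Let $A$ be the $m\times K$ *count matrix*, whose $(i,k)$ entry is the number of cells of row $i$ in class $k$. Put $D(\mathcal C)=K-\operatorname{rank}A$.

**Lemma 1.** *A hypothesis is feasible if and only if $\ker A$ contains a vector with pairwise distinct coordinates.*

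*Proof.* The class probabilities $\theta$ must satisfy $A\theta=\mathbf 1$. Since $A\mathbf 1=m\mathbf 1$, the solutions are $\theta=\mathbf 1/m+v$ with $v\in\ker A$. Scaling $v$ down makes $\theta$ positive. ∎

**Definition 2.** A feasible hypothesis is *rigid* if $D(\mathcal C)=1$.

The transition matrices with a given rigid pattern have the form
$$p_{ij}=\frac1m+t\,(z_{ij}-\bar z).$$
Here $Z=(z_{ij})$ is an integer matrix with equal row sums, least entry $0$ and greatest common divisor $1$, and $\bar z$ is its mean entry. There are exactly two choices of $Z$, exchanged by $z\mapsto\max Z-z$. The set of entries of $Z$ is the *level set* $V(\mathcal C)$, defined up to this reflection.

For example, consider the patterns
$$\begin{bmatrix}a&b&c\\ b&b&b\\ c&a&b\end{bmatrix},\qquad
\begin{bmatrix}a&a&c\\ b&b&b\\ a&c&a\end{bmatrix},\qquad
\begin{bmatrix}a&b&c\\ b&b&b\\ a&c&a\end{bmatrix}.$$
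The first two are rigid, with level sets $\{0,1,2\}$ and $\{0,1,3\}$. The third forces $a=b=c$ and is not feasible.

### 2.2 Degrees of Freedom of the Likelihood Ratio Test

The null model of $\mathcal C$ has dimension $D(\mathcal C)$. By the classical theory [1, 2], for a fixed positive matrix in this model the LRT statistic is asymptotically chi-square with
$$m(m-1)-D(\mathcal C)=(m^2-K)-(m-\operatorname{rank}A)$$
degrees of freedom. The value $m^2-K$ used in [3] is therefore correct exactly when $\operatorname{rank}A=m$. This holds for the single equality tested there. By Lemma 1, it fails for every feasible hypothesis with $2\le K\le m$.

## 3 Enumeration of Feasible Hypotheses

### 3.1 Objective

We let $m\to\infty$ and pursue two objectives:

- to estimate $H(m,K)$;
- to describe a hypothesis drawn uniformly from the $H(m,K)$ feasible ones, which we call a *random feasible hypothesis*.

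Write $\sigma_K^2=(K^2-1)/12$ for the variance of the uniform law on $K$ consecutive integers.

### 3.2 The Feasibility Threshold

The feasible fraction passes from almost zero to almost one when a single class is added.

**Theorem 1.** *Fix $a>0$. Uniformly in $K$:*

- *If $2\le K\le m$, then $H(m,K)/S(m^2,K)=O(m^{-a})$.*
- *If $m+1\le K\le m^2$, then all but a fraction $O(m^{-a})$ of the hypotheses are feasible and have $\operatorname{rank}A=m$.*

In particular, the degrees of freedom in [3] are correct for almost every hypothesis with more than $m$ classes.

### 3.3 Arithmetic Progressions

Below the threshold, feasibility has strong consequences.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $2\le K\le(1-\varepsilon)m$, put $q=e^{-6m/K^2}$, and let $\mathcal C$ be a random feasible hypothesis. Uniformly in $K$:*

- ***Rigidity:*** *$\mathcal C$ is rigid with probability $1-O(e^{-m/5})$.*
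- ***Equal spacing:***
$$\Pr\big(\mathcal C\text{ is rigid and }V(\mathcal C)=\{0,\dots,K-1\}\big)=\prod_{j\ge1}(1-q^j)^2+o(1).\tag{1}$$
- ***Enumeration:*** *if $K=O(\sqrt m)$, then*
$$H(m,K)\sim\frac{K^{m^2}\exp\!\big(-\frac{3(K^2+1)}{20(K^2-1)}\big)}{2\,(2\pi m\sigma_K^2)^{m/2}\prod_{j\ge1}(1-q^j)^2}\ \sum_{y\in\mathbb Z}\exp\!\Big(-\frac{(y-m(K-1)/2)^2}{2\sigma_K^2}\Big).\tag{2}$$

Thus for $K=o(\sqrt m)$, almost every feasible hypothesis forces the distinct transition probabilities to be equally spaced. When $K$ reaches order $\sqrt m$, holes appear near the two ends of the progression. Each end is described by an integer partition, which explains the square in (1).

### 3.4 The Fermi–Dirac Law

When $K$ is proportional to $m$, the holes spread through the level set. Define
$$G(\nu)=\int_{\mathbb R}\log\big(1+e^{\nu-y^2}\big)\,dy .$$

**Theorem 3.** *If $2\le K=o(m)$, then $H(m,K)^{1/m}\sim K^m(2\pi m\sigma_K^2)^{-1/2}$.*

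*If $K/m\to\alpha\in(0,1)$, the equation $G'(\nu)=\alpha G(\nu)$ has a unique solution $\nu_\alpha$, and the following hold.*

- ***Enumeration:***
$$H(m,K)^{1/m}\sim K^m\sqrt{\frac{e^3\alpha}{\pi m^3}}\;G(\nu_\alpha)\,e^{-\alpha\nu_\alpha}.\tag{3}$$
- ***Limit shape:*** *Let $\mathcal C$ be a random feasible hypothesis and, when it is rigid, let $v_0$ be a median of $V(\mathcal C)$. The empirical law of $(v-v_0)/K$, $v\in V(\mathcal C)$, converges weakly in probability to the law with density*
$$f_\alpha(x)=\frac1{1+\exp\big(G'(\nu_\alpha)^2x^2-\nu_\alpha\big)}.$$

Both theorems reflect one mechanism. A level set with standard deviation $\sigma$ carries a weight of roughly $\sigma^{-m}$, and its $K$ elements must occupy different integers. The main task is to show that all other ways of being feasible are negligible.

## 4 Numerical Analysis

For $K=2$, a hypothesis is feasible exactly when each class meets all rows equally often. Hence $H(m,2)=\frac12\sum_{y=1}^{m-1}\binom my^m$, which gives an independent check of (2).

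**Table 1: Exact and asymptotic counts for two classes**

| $m$ | $H(m,2)$ | Formula (2) | Ratio |
|---|---|---|---|
| 4 | $904$ | $826$ | 1.09 |
| 6 | $4.344\times10^{7}$ | $4.065\times10^{7}$ | 1.07 |
| 10 | $6.838\times10^{23}$ | $6.562\times10^{23}$ | 1.04 |

For a four-state chain, such as the DNA model in [3], only 904 of the 32,767 two-class hypotheses are feasible. Table 2 evaluates the limit in (1).

**Table 2: Limiting fraction of feasible hypotheses that force equal spacing**

| $K/\sqrt m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Fraction | 0.995 | 0.529 | 0.072 | 0.003 |

## 5 Conclusion

The row sums exclude almost no equality hypothesis with more than $m$ classes, and almost all of those with between $2$ and $m$ classes. For $K\le(1-\varepsilon)m$, nearly all the remaining hypotheses are one-parameter models, whose LRT has $m^2-m-1$ degrees of freedom whatever the value of $K$. A uniform prior on feasible hypotheses is also highly informative: for $K=o(\sqrt m)$ it concentrates on equally spaced probabilities.

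We have not determined the size of $H(m,K)$ when $0\le m-K=o(m)$. There we prove only the upper bound of Theorem 1.

## A Appendix

Throughout, $m$ is large and $p$ is a prime in $[m^\Lambda,2m^\Lambda]$, where $\Lambda\ge10$ is fixed. Elements of $\mathbb F_p$ are identified with integers in $(-p/2,p/2)$. The positive constants $c,C$ and the $o$-terms may depend on fixed parameters such as $\Lambda$ and $\varepsilon$, and are otherwise uniform.

For a $K$-element set $V\subset\mathbb Z$, the variance of the uniform law on $V$ satisfies
$$\sigma(V)^2=K^{-2}\sum_{\{v,v'\}\subset V}(v-v')^2\ \ge\ \sigma_K^2\ \ge\ K^2/16 .$$
We also use
$$\frac1n\sum_{k=1}^n(1-\cos kt)\ge c\min(1,n^2t^2),\qquad |t|\le\pi.\tag{A1}$$
For $n|t|\le\pi$ this follows from $1-\cos x\ge2x^2/\pi^2$. Otherwise it follows from $\sum_{k\le n}\cos kt\le\pi/(2|t|)\le n/2$.

The next lemma is quoted from [19, Chapter 2].

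**Lemma 2.** *Let $B,B'\subset\mathbb F_p$ be nonempty.*

- *(Cauchy–Davenport) $|B+B'|\ge\min(p,|B|+|B'|-1)$.*
- *(Freiman) If $|B|<p/35$ and $|B+B|\le2.4|B|-3$, then $B$ lies in an arithmetic progression with at most $|B+B|-|B|+1$ terms.*

Let $2\le K\le m$, and fix probabilities $w_1,\dots,w_K\ge1/(3K)$ with sum one. Given $v\in\mathbb F_p^K$, let $X=v_k$ with probability $w_k$. Let $X'$ be an independent copy of $X$, and let $Y$ be a sum of $m$ independent copies. Define $\rho(v)=\max_y\Pr(Y=y)$ and
$$d(\xi)^2=1-\big|\mathbb Ee^{2\pi i\xi X/p}\big|^2=\mathbb E\Big[1-\cos\frac{2\pi\xi(X-X')}p\Big]=\tfrac12\mathbb E\big|e^{2\pi i\xi(X-X')/p}-1\big|^2 .$$
The last expression shows that $d$ is even and subadditive. By Cauchy–Davenport, the sets $B(r)=\{\xi:d(\xi)\le r\}$ satisfy
$$|B(\ell r)|\ge\min\{p,\ \ell(|B(r)|-1)+1\},\qquad \ell=1,2,\dots\tag{A2}$$
Put $r_0=(\log m)/\sqrt m$ and $b(v)=|B(r_0)|\ge1$. Fourier inversion gives
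$$\rho(v)\le\frac1p\sum_\xi e^{-md(\xi)^2/2}\le\frac{b(v)}p+e^{-(\log m)^2/2}\le\Big(1+\frac1m\Big)\frac{b(v)}p.\tag{A3}$$

**Lemma 3.** *For $b\ge2$, the number of $v\in\mathbb F_p^K$ with $b(v)=b$ is at most*
$$C^m\max\Big\{1,\frac{p\log^2m}{b\sqrt m}\Big\}^K .$$

*Proof.* Let $\eta=1/\log m$ and $B=B(\eta)$. By (A2), $|B|\ge\min\{p,\lfloor\eta/r_0\rfloor b/2\}$. Set
$$F(x)=|B|^{-1}\sum_{\xi\in B}\cos(2\pi\xi x/p).$$
Then $\mathbb E[1-F(X-X')]\le\eta^2$, so $\mathbb E[1-F(X-x_0)]\le\eta^2$ for some $x_0$. By Markov's inequality, $F(v_k-x_0)\ge3/4$ for all but at most $12\eta^2K$ indices $k$.

Sample $n=\lceil\log^2m\rceil$ elements of $B$ independently, and let $\tilde F$ be the corresponding average of cosines. Since $2pe^{-n/32}<1$, Hoeffding's inequality yields a sample with $\max_x|\tilde F(x)-F(x)|\le1/4$. The set $Q=\{x:\tilde F(x-x_0)\ge1/2\}$ contains all but at most $12\eta^2K$ coordinates of $v$. By Parseval's identity,
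$$|Q|\le16\sum_xF(x)^2=16p/|B|.$$

There are at most $p^{n+1}$ choices of $Q$, and at most $2^Kp^{12\eta^2K}$ choices of the exceptional coordinates and their values. The product is at most $C^m$. The other coordinates have at most $|Q|^K$ choices. ∎

**Lemma 4.** *Label the $m^2$ cells independently according to $w$. The resulting count matrix has rank $K$ with probability $1-O(m^{-\Lambda})$.*

*Proof.* If the rank is smaller, there are at least $p-1$ nonzero kernel vectors over $\mathbb F_p$. They are nonconstant because $p\nmid m$. The rows are independent, so it suffices to show that the sum of $\rho(v)^m$ over nonconstant $v$ is $O(1)$.

By (A3), vectors with $b(v)=1$ contribute at most $e$. By Lemma 3, those with $2\le b(v)\le pm^{-1/4}$ contribute at most $p(Cm^{-1/4})^m$.

Suppose $b(v)>pm^{-1/4}$. Then (A2) gives $B(\lceil2m^{1/4}\rceil r_0)=\mathbb F_p$, so
$$\tau:=\Pr(X\ne X')=\frac1p\sum_\xi d(\xi)^2\le Cm^{-1/2}\log^2m .$$
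All but at most $3K\tau$ coordinates of $v$ are equal, so there are $e^{o(m)}$ such vectors.

For nonconstant $v$ we have $\tau\ge1/(3K)$. Since $d^2\le2\tau$ everywhere and $d^2$ has mean $\tau$, at least a third of the frequencies have $d^2\ge\tau/2$. Hence $\rho(v)\le\frac23+\frac13e^{-1/12}<1$, and these vectors contribute $o(1)$. ∎

**Proof of Theorem 1:**

Let $K\le m$, and use independent uniform labels from $\{1,\dots,K\}$. All labels occur with probability at least $1-me^{-m}$, and given this event the partition is uniform. Lemmas 1 and 4, with $\Lambda\ge a$, prove the first assertion.

For the second, use independent uniform labels from $\{1,\dots,K'\}$, where $m+1\le K'\le2m^4$. Given two labels, divide all labels into $m+1$ groups, with sizes differing by at most one, so that these two lie in different groups. The count matrix of the groups has a nonzero kernel vector.

Merging the two distinguished groups leaves $m$ groups, each of probability at least $1/(3m)$. By Lemma 4, the merged matrix is invertible with probability $1-O(m^{-\Lambda})$. In that case $\operatorname{rank}A=m$, and the kernel vector takes different values on the two labels. With probability $1-O(m^{8-\Lambda})$ this holds for all pairs of labels. A generic combination of the kernel vectors then shows that the partition is feasible.

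It remains to condition on the number $N$ of labels used. Given $N=K$, the partition is uniform. The ratios $r_k=S(m^2,k)/S(m^2,k+1)$ are nondecreasing in $k$ [20], and are therefore at most $\binom{m^2}2$. Moreover,
$$\Pr(N=k+1)/\Pr(N=k)=(K'-k)/r_k .$$
The choice $K'=K+\lfloor r_{K-1}\rfloor$ makes $K$ a mode of $N$, so $\Pr(N=K)\ge m^{-2}$. Taking $\Lambda=a+10$ completes the proof. ∎

From now on $2\le K\le(1-\varepsilon)m$, $\Lambda=10/\varepsilon$, and $X$ is uniform on a $K$-element set $V$. Put
$$R=Km^{1/3},\qquad b_*=m^{-0.001}\,\frac p{K\sqrt m}.$$
Let $\mathcal U_K$ be the family of $K$-element subsets of $\mathbb Z\cap[-R,R]$. A set of integers is *primitive* if its differences have greatest common divisor $1$.

**Lemma 5.** *Let $V\subset\mathbb F_p$ have $b(V)>b_*$. There are an image $\tilde V$ of $V$ under an invertible affine map and a set $U\in\mathcal U_K$ such that $|\tilde V\setminus U|\le Km^{-3/5}$ and*
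$$\rho(V)\le\frac{1+o(1)}{\sigma(U)\sqrt{2\pi m}} .$$
*If $\tilde V\not\subset[-m^2,m^2]$, the numerator can be replaced by $3/4+o(1)$. If $\tilde V\subset[-m^2,m^2]$, then $\tilde V$ is primitive.*

*Proof.* **Step 1: a level set with small doubling.** Parseval's identity gives $\sum_\xi(1-d(\xi)^2)=p/K$, so $|B(1/2)|\le4p/(3K)<p$. By (A2) with $\ell=\lfloor1/(2r)\rfloor$,
$$|B(r)|\le6rp/K\qquad(r_0\le r\le1/2).$$

Let $J=\lfloor0.006\log_2m\rfloor$. If $|B(2^{j+1}r_0)|>2.3|B(2^jr_0)|$ for all $0\le j<J$, then $1.15^J\le6m^{0.001}\log m$. This is false for large $m$ because $1.15^5>2$. Hence some $B=B(r)$ with $r_0\le r\le m^{0.006}r_0$ satisfies $|B+B|\le2.3|B|$.

Since $b_*<|B|=o(p)$, Freiman's theorem applies. After dilating $V$, the progression containing $B$ is an interval. As $B$ is symmetric and contains $0$, we obtain $B\subset[-L,L]$ with $|B|\le2L+1\le1.4|B|$. With $\omega=m^{0.01}$,
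$$r\le\omega/\sqrt m,\qquad\omega^{-1}\le LK\sqrt m/p\le\omega .$$

**Step 2: construction of $U$.** For $1\le\xi\le L/2$, the sets $B$ and $\xi-B$ lie in an interval with at most $1.75|B|$ elements, so they meet. Thus $d(\xi)\le2r$. Averaging over these $\xi$ and using (A1) gives
$$\mathbb E\min\{1,L^2|X-X'|^2/p^2\}\le Cr^2,$$
where the difference is reduced modulo $p$. A suitable translate $\tilde V$ therefore satisfies
$$\frac1K\sum_{v\in\tilde V}\min(v^2,K^2m)\le C\omega^4K^2.\tag{A4}$$

Let $V_0=\tilde V\cap[-R,R]$. By (A4), $K-|V_0|\le C\omega^4Km^{-2/3}\le Km^{-3/5}$. Complete $V_0$ to a set $U\in\mathcal U_K$ with unused integers from $[-K,K]$. By (A4) again, pairs containing a new element contribute $O(\omega^4m^{-3/5}K^2)=o(\sigma(U)^2)$ to $\sigma(U)^2$.

**Step 3: the bound on $\rho$.** For $|\xi|\le L$ put $t=2\pi\xi/p$, so that $|t|R=o(1)$. We have
$$d(\xi)^2=\frac2{K^2}\sum_{\{v,v'\}\subset\tilde V}\big(1-\cos t(v-v')\big).$$
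The pairs in $V_0$ contribute at least $\lambda^2t^2/2$ to $md(\xi)^2/2$, where $\lambda=(1-o(1))\sigma(U)\sqrt m\le m^{11/6}$.

Suppose $u\in\tilde V$ has $|u|>m^2$. Since $|V_0|\ge K/2$ and $m\ge K$, the pairs joining $u$ to $V_0$ contribute at least a further $\frac12(1-\cos tu)-o(1)$. This multiplies the bound on $e^{-md(\xi)^2/2}$ by at most $(1+o(1))(\frac34+\frac14\cos tu)$.

Frequencies outside $[-L,L]$ contribute at most $e^{-(\log m)^2/2}$ to (A3). For the others, extend the sum to $\mathbb Z$ and use Poisson summation:
$$\frac1p\sum_{\xi\in\mathbb Z}e^{-\lambda^2t^2/2}\cos tx=\frac1{\lambda\sqrt{2\pi}}\sum_{n\in\mathbb Z}e^{-(x+np)^2/(2\lambda^2)} .$$
The last sum is $1+o(1)$ for $x=0$ and $o(1)$ for $x=u$. Both bounds on $\rho$ follow.

**Step 4: primitivity.** Suppose $\tilde V\subset[-m^2,m^2]$ and $g\ge2$ divides all its differences. Since $V_0\subset[-R,R]$, we have $g\le Cm^{1/3}$. Then $\xi=\lfloor p/g\rfloor$ satisfies $L<\xi\le p/2$ and $d(\xi)\le Cm^2/p<r$. This contradicts $B\subset[-L,L]$. ∎

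For $V$ contained in $\mathbb Z$ or in $\mathbb F_p$, put
$$W(V)=\sum_y\Pr(Y=y)^m,\qquad\text{so that}\qquad\rho(V)^m\le W(V)\le\rho(V)^{m-1}.$$
Exactly $K^{m^2}W(V)$ matrices in $V^{m\times m}$ have equal row sums. Define
$$\Xi_K=\sum_{U\in\mathcal U_K}\sigma(U)^{-m},\qquad\Pi(U)=\frac{\sigma(U)^{-m}}{\Xi_K},\qquad T_K=K^{m^2}(2\pi m)^{-m/2}\,\Xi_K .$$
Let $\mathcal V$ be the family of primitive $K$-element subsets of $\mathbb Z\cap[0,2m^2]$ that contain $0$.

**Lemma 6.** *Let $\mathcal C$ be a random feasible hypothesis.*

*(a) $H(m,K)=e^{o(m)}T_K$.*

*(b) Let $\mathcal F\subset\mathcal U_K$. Outside an event of probability $O(e^{-m/5})+e^{o(m)}\Pi(\mathcal F)$, the hypothesis $\mathcal C$ is rigid, $V(\mathcal C)\in\mathcal V$, and a translate of $V(\mathcal C)$ or $-V(\mathcal C)$ has at most $Km^{-3/5}$ elements outside some $U\in\mathcal U_K\setminus\mathcal F$.*

*(c) For every family $\mathcal G\subset\mathcal V$ closed under reflection,*
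$$\Pr\big(\mathcal C\text{ is rigid},\ V(\mathcal C)\in\mathcal G\big)=\frac{K^{m^2}}{2H(m,K)}\sum_{V\in\mathcal G}W(V)+O(e^{-m/5}).$$

*Proof.* **Step 1: sums over subsets of $\mathbb F_p$.** By (A3), sets with $b(V)=1$ contribute at most $p^K(2/p)^{m-1}\le m^{-9m}$ to $\sum_VW(V)$.

For $2\le b\le b_*$, put $x=p/(bK\sqrt m)\ge m^{0.001}$. By Lemma 3, sets with $b(V)=b$ contribute at most
$$\frac{C^m}{K!}(xK\log^2m)^K\Big(\frac2{xK\sqrt m}\Big)^{m-1}\le(C\log^2m)^m\,x^{1-\varepsilon m}\,(K\sqrt m)^{-m}.$$
An interval in $\mathcal U_K$ shows that $T_K\ge K^{m^2}(K\sqrt m)^{-m}$. Hence
$$K^{m^2}\sum_{b(V)\le b_*}W(V)\le m^{-cm}T_K.$$

For each remaining $V$, fix $\tilde V$ and $U=U(V)$ as in Lemma 5. Each $U$ arises from at most $p^2(Kp+1)^{Km^{-3/5}}=e^{o(m)}$ sets. Call $V$ *regular* if $b(V)>b_*$ and $\tilde V\subset[-m^2,m^2]$, and *irregular* otherwise. Since $\log(4/3)>1/4$, Lemma 5 gives
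$$K^{m^2}\sum_{V\text{ irregular}}W(V)\le e^{-m/4}T_K,\tag{A5}$$
$$K^{m^2}\sum_{V\text{ regular},\ U(V)\in\mathcal F}W(V)\le e^{o(m)}\,\Pi(\mathcal F)\,T_K.\tag{A6}$$

**Step 2: hypotheses that are not rigid.** A *realization* of $\mathcal C$, over $\mathbb Z$ or $\mathbb F_p$, is a matrix with equal row sums whose equality pattern is exactly $\mathcal C$. A realization over $\mathbb F_p$ is regular or irregular according to its set of entries. Let
$$E=\{v\in\mathbb F_p^K:Av\text{ is constant}\}.$$
We claim that if $\mathcal C$ has a realization over $\mathbb F_p$ and $D(\mathcal C)\ge2$, then at least half of the elements of $E$ give irregular realizations.

Rank cannot increase on reduction modulo $p$, so $\dim E\ge3$. Hence two of the forms $v_k-v_1$ are independent on $E$. For a regular realization, their values form a scalar multiple of a pair of integers in $[-2m^2,2m^2]$. This occurs for a fraction at most $(4m^2+1)^2/p$ of $E$.

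Since a realization exists, no form $v_k-v_l$ with $k\ne l$ vanishes identically on $E$. So a fraction at most $K^2/p$ of $E$ has a repeated coordinate. The claim follows.

**Step 3: reduction and lifting.** Let $\mathcal C$ be feasible. Every minor of $A$ has absolute value at most $m^m$. By Cramer's rule, $\ker A$ has a basis of integer vectors with coordinates bounded by $m^m$.

The product of all coordinate differences is a nonzero polynomial of degree below $m^2$ on $\ker A$. Hence some combination of the basis vectors, with coefficients in $\{0,\dots,m^2\}$, has distinct coordinates. These are bounded by $m^{m+3}$, so the product of their differences is at most $m^{m^3}$ in absolute value.

Fix $m^3$ primes in $[m^\Lambda,2m^\Lambda]$. They cannot all divide this product, so every feasible hypothesis has a realization modulo one of them. Thus (A5) and (A6) give
$$H(m,K)\le e^{o(m)}T_K.$$

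Discard the at most $m^3e^{-m/4}T_K$ hypotheses that have an irregular realization modulo one of these primes. Every other feasible hypothesis is rigid by Step 2, and it has a regular realization. Apply the affine map $V\to\tilde V$ to the entries of that realization. The row sums become congruent integers of absolute value at most $m^3$, so they are equal. As $\tilde V$ is primitive, it is a translate of $\pm V(\mathcal C)$. Together with (A6), this proves (b) once (a) is known.

**Step 4: counting integer matrices.** The quantity $K^{m^2}\sum_{V\in\mathcal G}W(V)$ counts pairs $(V,Z)$ with $V\in\mathcal G$ and $Z\in V^{m\times m}$ having equal row sums. Each rigid hypothesis with level set in $\mathcal G$ accounts for exactly two pairs. There are two other kinds of pair.

First, $Z$ may use every element of $V$ and have a pattern that is not rigid. Distinct such matrices remain distinct realizations modulo a fixed $p$. By Step 2 and (A5), there are at most $2e^{-m/4}T_K$ of them.

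Second, $Z$ may omit an element of $V$. For $K=2$ there are at most two such pairs. For $K\ge3$, reduce modulo $p$, choose the omitted element, and apply (A5) and (A6) with $K-1$. This gives at most $e^{o(m)}T_{K-1}$ pairs.

Any set in $\mathcal U_{K-1}$ can be extended to one in $\mathcal U_K$ by an integer within $K$ of its mean, chosen on the side towards zero. Its variance, which is at least $K^2/36$, increases by at most $K$. Therefore $\Xi_{K-1}\le Ke^{18m/K}\Xi_K$, and
$$T_{K-1}\le Ke^{-(m^2-18m)/K}\,T_K\le e^{-m/2}T_K .$$
Consequently,
$$2\,\#\{\mathcal C\text{ rigid}:V(\mathcal C)\in\mathcal G\}=K^{m^2}\sum_{V\in\mathcal G}W(V)+O(e^{-m/4}T_K).\tag{A7}$$

**Step 5: the lower bound.** Let $X$ be uniform on $U\in\mathcal U_K$, and write $\sigma=\sigma(U)$. Then $|X-\mathbb EX|\le8\sigma m^{1/3}$. By the Berry–Esseen theorem, the distribution function of the standardized sum $Y$ is within $O(m^{-1/6})$ of the normal one.

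Averaging over the integers within $m^{-1/12}\sigma\sqrt m$ of $\mathbb EY$ gives $\rho(U)\ge(1-o(1))/(\sigma\sqrt{2\pi m})$. Translating and rescaling $U$ produces a member of $\mathcal V$ with the same value of $W$, and this map is at most $(2R+1)^2$-to-one. Hence
$$K^{m^2}\sum_{V\in\mathcal V}W(V)\ge e^{-o(m)}T_K.$$
Now (A7) gives (a), and then (b) and (c) follow. ∎

For $V=\{v_1<\dots<v_K\}\subset\mathbb Z$, let $\mu$ and $\sigma$ be the mean and standard deviation of $X$. Put
$$\gamma_k=\mathbb E(X-\mu)^k/\sigma^k,\qquad\Delta=\sigma^2/\sigma_K^2-1,\qquad g_j=v_{j+1}-v_j-1 .$$
Up to translation, $X=J+h(J)$, where $J$ is uniform on $\{1,\dots,K\}$ and $h(k)=\sum_{j<k}g_j$. Expanding the variance gives
$$\sigma_K^2\Delta=\sum_{j=1}^{K-1}g_j\,\frac{j(K-j)}K+\operatorname{Var}h(J).\tag{A8}$$

**Lemma 7.** *There is an absolute $\delta>0$ with the following property. If $\Delta\le\delta$ and $\max_{v\in V}|v-\mu|=O(\sigma m^{1/4})$, then*
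$$W(V)\le C\sigma e^{C\gamma_4}(2\pi m\sigma^2)^{-m/2}.\tag{A9}$$
*If in addition $\gamma_3=o(1)$ and $\gamma_4=O(1)$, then*
$$W(V)\sim(2\pi m\sigma^2)^{-m/2}\,e^{(\gamma_4-3)/8}\sum_{y\in\mathbb Z}e^{-(y-m\mu)^2/(2\sigma^2)}.\tag{A10}$$

*Proof.* We first show that
$$1-|\mathbb Ee^{itX}|^2\ge c\min(1,K^2t^2),\qquad|t|\le\pi .$$
For $K<100$ and small $\delta$, (A8) forces $V$ to be an interval, and one adjacent pair gives the bound. For $K\ge100$, (A8) gives $\sum_{K/4\le j\le3K/4}g_j\le\delta K$. Thus $V$ fills an interval of at least $K/2-1$ integers apart from at most $\delta K$ holes. If $\delta\le1/20$, each positive integer $k\le K/8$ is the difference of at least $K/4$ pairs, and (A1) applies.

In the Fourier inversion formula for $\Pr(Y=y)$, substitute $t=u/(\sigma\sqrt m)$. Since $\sigma\asymp K$, the range $|u|>\log m$ contributes less than any negative power of $m$.

The standardized fifth absolute moment is $O(\gamma_4m^{1/4})$. So for $|u|\le\log m$, Taylor's theorem gives
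$$m\log\mathbb Ee^{it(X-\mu)}=-\frac{u^2}2-\frac{i\gamma_3u^3}{6\sqrt m}+\frac{(\gamma_4-3)u^4}{24m}+O(\gamma_4m^{-5/4}|u|^5).$$
Now exponentiate and integrate, using $\gamma_3^2\le\gamma_4=O(\sqrt m)$. With $x=(y-m\mu)/(\sigma\sqrt m)$ and the monic Hermite polynomials $\mathrm{He}_k$, we obtain, uniformly in $y$,
$$\sigma\sqrt{2\pi m}\,\Pr(Y=y)=e^{-x^2/2}\Big[1+\frac{\gamma_3\mathrm{He}_3(x)}{6\sqrt m}+\frac{(\gamma_4-3)\mathrm{He}_4(x)}{24m}+\frac{\gamma_3^2\mathrm{He}_6(x)}{72m}\Big]+O(\gamma_4m^{-5/4}).$$

For $|x|\le1$, the right side is at most
$$e^{-x^2/2}\big(1+C|x|\sqrt{\gamma_4/m}+C\gamma_4/m\big)\le e^{-x^2/4+C\gamma_4/m}.$$
For $|x|>1$ it is at most $e^{-1/4}$, and $Y$ takes only polynomially many values. Summing $m$-th powers proves (A9).

Under the additional assumptions, for bounded $(y-m\mu)/\sigma$ the $m$-th power of the right side is
$$\exp\Big\{-\frac{(y-m\mu)^2}{2\sigma^2}+\frac{\gamma_4-3}8+o(1)\Big\}.$$
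The preceding bounds control the other terms, and the sum in (A10) is of order $\sigma$. This proves (A10). ∎

**Proof of Theorem 2:**

Rigidity is Lemma 6(b) with $\mathcal F=\emptyset$. For the other assertions, we may pass to a subsequence along which $m/K^2\to\ell\in[0,\infty]$.

Let $I=\{0,\dots,K-1\}$. This set has $\gamma_3=0$ and $\gamma_4-3=-\frac{6(K^2+1)}{5(K^2-1)}$, so (A10) evaluates $W(I)$. For a set with $\min V=0$, define
$$n(V)=\sum_jg_j\min(j,K-j),\qquad\text{and write}\qquad\sum_{n\ge0}c_nz^n=\prod_{j\ge1}(1-z^j)^{-2}.$$
Read the $g_j$ from each end as the multiplicities of the parts of an integer partition. This shows that at most $c_n$ sets have $n(V)=n$. For fixed $n$ and large $K$ there are exactly $c_n$ such sets, and all lie in $\mathcal V$.

Suppose $\ell<\infty$, so that $K\to\infty$, and fix $n$. For these sets, (A8) gives $\Delta=(12n+o(1))/K^2$. Also $\gamma_3\to0$, $\gamma_4\to9/5$, and the sum in (A10) is asymptotic to $\sigma\sqrt{2\pi}$. Hence
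$$W(V)/W(I)\to e^{-6\ell n}.\tag{A11}$$

*The case $\ell=0$.* Apply Lemma 6(c) to $\{I\}$ and to $\{V:n(V)\le n_0\}$. By (A11), the probability in (1) is at most $1/\sum_{n\le n_0}c_n+o(1)$. Since $n_0$ is arbitrary, it tends to zero, as does the product in (1).

*The case $\ell>0$.* Now $K=O(\sqrt m)$, so $|\mathcal U_K|=e^{o(m)}$ and $\Pi(\Delta>\delta)\le e^{o(m)}(1+\delta)^{-m/2}$. Also $Km^{-3/5}<1$. Lemma 6(b) and (c) give
$$H(m,K)\sim\tfrac12K^{m^2}\sum_{V\in\mathcal V,\ \Delta\le\delta}W(V).$$

Lemma 7 applies to every set in this sum, because $|v-\mu|\le\sigma\sqrt K$. From $\mathbb E(h-\mathbb Eh)^4\le K(\operatorname{Var}h)^2$ and (A8) we get $\gamma_4\le C(1+K\Delta^2)$. Equation (A8) also gives $\Delta\ge6n(V)/K^2$. By (A9),
$$\frac{W(V)}{W(I)}\le C(1+\Delta)^{-m/2}e^{CK\Delta^2}\le Ce^{-m\Delta/4}\le C\exp\Big(-\frac{3m}{2K^2}\,n(V)\Big).$$
Dominated convergence, together with (A11) when $\ell<\infty$, yields
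$$H(m,K)\sim\tfrac12K^{m^2}\,W(I)\prod_{j\ge1}(1-q^j)^{-2}.$$
This is (2). Lemma 6(c) with $\mathcal G=\{I\}$ then gives (1). ∎

**Proof of Theorem 3:**

By Lemma 6, it suffices to study $\Xi_K$ and $\Pi$.

**Step 1: counting sets with a given variance.** For $\beta>0$ and real $\nu,\mu$, form a random set $\mathbf U$ by including each integer $x$ independently with probability $1/(1+e^{\beta(x-\mu)^2/K^2-\nu})$. A $K$-element set $U$ with $\sum_{x\in U}(x-\mu)^2=s^2K^3$ has
$$\Pr(\mathbf U=U)=\exp\big\{-K\big[\beta s^2-\nu+G(\nu)/\sqrt\beta\,\big]+\vartheta\big\},\qquad|\vartheta|\le\log(1+e^\nu).\tag{A12}$$
Here $\vartheta$ is the error in replacing the sum of a unimodal function by its integral.

Every set can be translated so that its mean $\mu$ is one of $0,1/K,\dots,(K-1)/K$. At most $2R+1$ members of $\mathcal U_K$ have the same translate. Thus
$$\#\{U\in\mathcal U_K:\sigma(U)\le sK\}\le m^C(1+e^\nu)\exp\big\{K\big[\beta s^2-\nu+G(\nu)/\sqrt\beta\,\big]\big\}.\tag{A13}$$

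For $s\ge1$, take $\beta=s^{-2}$ and $\nu=-\log s$. Since $G(\nu)\le\sqrt\pi e^\nu$, the bound is at most $m^C(Cs)^K$. Summing over dyadic ranges of $s$ shows that, for a large constant $s_1$, sets with $\sigma>s_1K$ contribute at most $e^{-m}K^{-m}\le e^{-m}\Xi_K$ to $\Xi_K$.

If $K=o(m)$, only $e^{o(m)}$ sets remain. Hence $\Xi_K=e^{o(m)}\sigma_K^{-m}$, which proves the first assertion.

**Step 2: the variational problem.** Now let $K/m\to\alpha\in(0,1)$. Set
$$\beta=G'^2,\qquad s(\nu)^2=\frac G{2G'^3},\qquad\Sigma(\nu)=\frac{3G}{2G'}-\nu,\qquad\Phi(\nu)=\alpha\Sigma(\nu)-\log s(\nu).$$
With these choices, the bracket in (A12) equals $\Sigma(\nu)$.

Put $\phi(y)=1/(1+e^{y^2-\nu})$ and $\psi=\phi(1-\phi)$. Differentiation and integration by parts give
$$G''=\int\psi,\qquad G'=\int\phi=2\int y^2\psi,\qquad G=2\int y^2\phi=\frac43\int y^4\psi .$$
So $\phi(\sqrt\beta\,x)$ is a probability density with variance $s(\nu)^2$. The Cauchy–Schwarz inequality gives $G'^2<3GG''$. Therefore
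$$(s^2)'=\frac{G'^2-3GG''}{2G'^4}<0,\qquad\Phi'=\beta\,(s^2)'\Big(\alpha-\frac{G'}G\Big).$$

As $\nu\to-\infty$, both $G$ and $G'$ are asymptotic to $\sqrt\pi e^\nu$. As $\nu\to\infty$, we have $G\sim\frac43\nu^{3/2}$ and $G'\sim2\nu^{1/2}$. Hence $s$ decreases from $\infty$ to $s(\infty)=12^{-1/2}$, and $G'/G$ has limits $1$ and $0$.

The function $\log(1+e^{\nu-y^2})$ is jointly log-concave, because $\log\log(1+e^t)$ is concave and increasing. Marginals of log-concave functions are log-concave [21], so $G'/G$ is nonincreasing. It is analytic and nonconstant, and hence strictly decreasing. Thus $\nu_\alpha$ is unique, and $\Phi$ strictly increases before it and strictly decreases after it.

**Step 3: upper bound.** Let $\nu'<\nu''$. By (A13), sets with $s(\nu'')<\sigma/K\le s(\nu')$ contribute to $\Xi_K$ at most
$$K^{-m}\exp\big\{m\big[\Phi(\nu')+\log\big(s(\nu')/s(\nu'')\big)+o(1)\big]\big\}.$$
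For $\nu''=\infty$ the lower restriction on $\sigma$ may be dropped, since always $\sigma/K\ge12^{-1/2}-o(1)$.

Cover the range $\sigma/K\le s_1$ by finitely many such intervals, with ratios $s(\nu')/s(\nu'')$ arbitrarily close to one. This gives
$$\Xi_K\le K^{-m}e^{m\Phi(\nu_\alpha)+o(m)}.$$
For each fixed $\eta>0$, it also gives an exponentially smaller bound for the sets with $|\sigma/K-s(\nu_\alpha)|>\eta$.

**Step 4: lower bound.** Take $\nu=\nu_\alpha$ and $\mu=0$. The size of $\mathbf U$ has mean $K+O(1)$ and variance of order $K$. For sums of independent Bernoulli variables with variance tending to infinity, an integer within $O(1)$ of the mean has probability asymptotic to $(2\pi\operatorname{Var})^{-1/2}$ (see [22]). So $\Pr(|\mathbf U|=K)\ge cK^{-1/2}$.

The sum $\sum_{x\in\mathbf U}x^2$ has mean $(s(\nu_\alpha)^2+o(1))K^3$ and variance $O(K^5)$. With probability $1-O(K^{-2/3})$, it is within $K^{17/6}$ of its mean and $\mathbf U\subset[-R,R]$.

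By (A12), at least $e^{K\Sigma(\nu_\alpha)-o(m)}$ members of $\mathcal U_K$ therefore have $\sigma\le(s(\nu_\alpha)+o(1))K$. Combining this with Step 3,
$$\Xi_K^{1/m}\sim K^{-1}e^{\Phi(\nu_\alpha)}=K^{-1}\sqrt{2e^3\alpha^3}\;G(\nu_\alpha)\,e^{-\alpha\nu_\alpha}.$$
Lemma 6(a) now gives (3).

**Step 5: the limit shape.** Fix a bounded interval $Q$ and $\zeta>0$. Call $U$ *deviant* if its number of points in $\mu+KQ$, where $\mu$ is its mean, differs from $K\int_Qf_\alpha$ by more than $\zeta K$.

For each of the $K$ normalized values of $\mu$, Hoeffding's inequality bounds the probability of such a count in $\mathbf U$ by $e^{-cK}$. By (A12), the deviant sets with $|\sigma/K-s(\nu_\alpha)|\le\eta$ number at most $e^{K(\Sigma(\nu_\alpha)+C\eta-c)+o(m)}$. For small $\eta$, Steps 3 and 4 then show that the family of all deviant sets has exponentially small $\Pi$-measure.

Apply Lemma 6(b) to finite unions of these families. Changing $o(K)$ points does not affect a weak limit. So, after a translation and possibly a reflection, the empirical law of $V(\mathcal C)/K$ converges in probability to the law with density $f_\alpha$. Since $f_\alpha$ is even and positive, the reflection is immaterial and the centre may be taken to be a median. ∎

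## References

1. T. W. Anderson and L. A. Goodman. Statistical inference about Markov chains. *Ann. Math. Statist.* 28 (1957).
2. P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.* 32 (1961).
3. Y. Zhou, M. Gao, Y. Chen and X. Shi. Adaptive penalized likelihood method for Markov chains. arXiv:2406.00322 (2024).
4. Z. T. Ke, J. Fan and Y. Wu. Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110 (2015).
5. B. G. Stokell, R. D. Shah and R. J. Tibshirani. Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B* 83 (2021).
6. T. Majumder, S. Lahiri and D. Martin. Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485 (2022).
7. R. P. Stanley. Linear homogeneous Diophantine equations and magic labelings of graphs. *Duke Math. J.* 40 (1973).
8. M. Beck and T. Zaslavsky. An enumerative geometry for magic and magilatin labellings. *Ann. Comb.* 10 (2006).
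9. K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.* 191 (2020).
10. V. Jain, A. Sah and M. Sawhney. Singularity of discrete random matrices. *Geom. Funct. Anal.* 31 (2021).
11. X. Hu, Z. Song and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463 (2026).
12. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8 (1977).
13. T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169 (2009).
14. H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.* 226 (2011).
15. A. Ferber, V. Jain, K. Luh and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. *J. London Math. Soc.* 103 (2021).
16. H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.* 228 (2022).
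17. H. H. Nguyen. A new approach to an old problem of Erdős and Moser. *J. Combin. Theory Ser. A* 119 (2012).
18. A. M. Vershik. Statistical mechanics of combinatorial partitions, and their limit shapes. *Funct. Anal. Appl.* 30 (1996).
19. M. B. Nathanson. *Additive Number Theory: Inverse Problems and the Geometry of Sumsets.* Springer, 1996.
20. E. H. Lieb. Concavity properties and a generating function for Stirling numbers. *J. Combin. Theory* 5 (1968).
21. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
22. J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77 (1997).
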